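# Max. Min. Opt.

Claude

*Autonomous unpublished manuscript*

## Characterizing the Finitely Branching MDPs in Which All Non-Negative Action Rewards Admit Max-Optimal Schedulers, with Applications to Programs and Random Walks

**Abstract.** In a countable, finitely branching Markov decision process (MDP) with non-negative rewards, some scheduler always attains the minimal expected total reward. The maximal one need not be attained. We determine the MDPs in which it is attained, from a given initial state, for *every* assignment of rewards in $[0,\infty]$ to state-action pairs. The answer lies in the non-least fixed points of the two reward-free Bellman operators. A transient MDP has the property iff every non-zero finite fixed point of the max-operator dominates a non-zero fixed point of the min-operator. A general MDP has it iff each of its components has finitely many exits and its quotient satisfies this condition.

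Moreover, if all finite maximal expected rewards are attained, then so are all infinite ones, and memoryless deterministic schedulers suffice. As applications, we show that the property is $\Pi^1_1$-complete for probabilistic programs. We also show that a walk on $\mathbb Z^d$ controlled by two or more distinct, fully supported nearest-neighbour step laws has the property iff zero is a convex combination of their drifts.

## 1 Introduction

Markov decision processes with countably many states are a standard operational model for programs that flip coins and make nondeterministic choices. Attaching non-negative rewards to such a model yields two quantities, the minimal and the maximal expected total reward. Batz, Kaminski, Matheja, and Winkler [1] show that both are least fixed points of Bellman operators, even if rewards or expected rewards are infinite. The two quantities behave differently once we ask for a scheduler that attains them.

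**Min.** For minimal expected rewards, the transition structure settles the matter. If the MDP is finitely branching, then every reward function has a memoryless optimal scheduler [1, Sect. 7].

**Max.** For maximal expected rewards, finite branching is not enough. The counterexample in [1, Fig. 2] is an infinite ladder on which one may either climb on or step off and collect a prize. If the prizes increase, there is no best moment to step off. On the other hand, finite MDPs and Markov chains have optimal schedulers whatever the rewards. This suggests a question:

> *Which MDPs have a max-optimal scheduler for every reward function?*

**Opt.** The classical theory treats one reward function at a time. A scheduler attains a finite value iff it is thrifty and equalizing [4,15], and such a scheduler exists if the expected reward earned after step $n$ tends to zero uniformly over all schedulers (cf. [6,8]).

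Two lines of work come closer to our question. Dufour and Prieto-Rumeau [5] show, under continuity assumptions, that the occupation measures of an absorbing MDP form a compact set iff absorption is uniform. This handles bounded rewards, but uniform absorption is neither necessary nor sufficient for our property (Examples 3 and 5). In the theory of risk measures, variants of James's theorem say that a finite monotone convex functional obeys dominated convergence iff the supremum in its dual representation is always attained [9,14]. The maximizer there is an element of a dual space rather than a scheduler, and infinite values are excluded. We know of no earlier characterization of the MDPs in question.

**Goal of this Paper.** We characterize these MDPs, which we call *tame*, by a condition on the transition structure alone. Throughout, MDPs are countable and finitely branching, and optimality refers to a fixed initial state. Rewards are non-negative, possibly unbounded, and sit on state-action pairs. Remark 1 relates them to the state rewards of [1].

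**Contributions and Outline.**

- Sections 2 and 3 introduce expected rewards and the reward-free Bellman operators. Section 4 reduces general MDPs to transient ones.
- Sections 5 and 6 prove our main result (Theorem 1), which characterizes tameness by comparing the fixed points of the two operators. It also shows that every MDP that is not tame contains rewards that compete exactly like the prizes of the ladder.
- The same theorem shows that attaining all *finite* values forces all *infinite* values to be attained, by memoryless deterministic schedulers.
- Section 7 shows that tameness of probabilistic programs is $\Pi^1_1$-complete (Theorem 2).
- Section 8 classifies the tame controlled random walks on $\mathbb Z^d$ whose step laws have finite support and allow all unit steps (Theorem 3).

**Origins of the Ideas.** Our quotient adapts the collapse of end components [3], and our notion of transience is universal transience [10] with sinks allowed. We use one theorem of Ornstein [13], stated in Appendix A. The equivalence of items 3–5 of Theorem 1 parallels [9,14] and the classical description of order continuous Banach lattices by the absence of $\ell^\infty$ [12]. Taking limits of normalized value functions is an idea from Martin boundary theory, and Section 8 adapts the reduction to exponentials of Choquet and Deny [2].

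## 2 Markov Decision Processes and Expected Rewards

**Definition 1 (MDPs).** An *MDP* $\mathcal M$ consists of a countable set $S$ of states, an initial state $s_0$, and a finite non-empty set of actions for each state. A state-action pair $e=(s,a)$ is a *choice at* $s$. Every choice has a finitely supported probability distribution $P_e$ on $S$, whose support consists of the *successors* of $e$. We assume that every state is reachable from $s_0$. A *sink* is a state all of whose choices return to it with probability one.

For $u\colon S\to[0,\infty]$ we write $P_eu=\sum_tP_e(t)\,u(t)$, with $0\cdot\infty=0$. We call $u$ *finite* if it never takes the value $\infty$; it may be unbounded.

A *scheduler* $\sigma$ deterministically maps each finite history to a choice at its last state. It is *memoryless* if it depends on that state only. Started in $s$, it generates random states $X_0,X_1,\dots$ and choices $e_0,e_1,\dots$, with expectation $\mathbb E^\sigma_s$.

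**Definition 2 (Expected Rewards).** A *reward function* $r$ maps choices to $[0,\infty]$. We put
$$\mathrm{ER}_\sigma(r,s)=\mathbb E_s^\sigma\sum_{n\ge0}r(e_n)\qquad\text{and}\qquad V_r(s)=\sup_\sigma\mathrm{ER}_\sigma(r,s).$$
We call $r$ *integrable* if $V_r(s_0)<\infty$. A scheduler is *optimal at* $s$ if it attains $V_r(s)$, and *optimal* if it is optimal at $s_0$.

**Definition 3 (Tameness).** An MDP is *tame* if every reward function has an optimal scheduler.

We write $1_e$ for the indicator of a choice $e$, and $r|_F$ for $r$ set to zero outside a set $F$ of choices. The map $r\mapsto V_r$ is monotone, positively homogeneous, and subadditive. By monotone convergence,
$$V_r=\sup\{V_{r|_F} : F\text{ finite}\}.\tag{1}$$

The *Bellman operator* of $r$ is
$$\Phi_r(u)(s)=\max_{e\text{ at }s}\,\bigl(r(e)+P_eu\bigr).$$
The iterate $\Phi_r^n(0)$ is the maximal expected reward of the first $n$ choices, and $V_r=\sup_n\Phi_r^n(0)$ is the least fixed point of $\Phi_r$. This is proved for state rewards in [1, Sect. 6], and the same backward induction applies to choices. By Park induction, $V_r$ is also the least $u$ with $\Phi_r(u)\le u$.

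*Example 1 (The Ladder [1, Fig. 2]).* The states are $s_i$ and $s_i'$ for $i\in\mathbb N$, and a sink $\bot$. At $s_i$, action $L$ leads to $s_{i+1}$ and action $R$ leads to $s_i'$. From $s_i'$ one moves to $\bot$. If $(s_i,R)$ has reward $1-2^{-i}$ and all other rewards are zero, the value is $1$ and is not attained. ◁

*Remark 1 (State Rewards).* State rewards are the special case in which $r(s,a)$ does not depend on $a$. Call an MDP *marked* if every choice $e$ at a state with several choices has a successor $m(e)\ne s_0$ that is a successor of no other choice. The MDPs in Figs. 1 and 2 of [1] are marked, and inserting a fresh state after each choice makes any MDP marked.

In a marked MDP, the reward $r(e)$ of such a choice can be replaced by the state reward $r(e)/P_e(m(e))$ at $m(e)$. This changes no $\mathrm{ER}_\sigma(r,s_0)$, so state rewards lead to the same notion of tameness.

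For unmarked MDPs, tameness is sufficient but not necessary for all state rewards to have optimal schedulers. For instance, let $R$ in the ladder lead directly to $\bot$. Then, for any state reward, always playing $L$ or playing $R$ at once is optimal. ◁

## 3 Reward-Free Bellman Operators

**Definition 4 (Angelic and Demonic Operators).** For $u\colon S\to[0,\infty]$, let
$$\mathsf Au(s)=\max_{e\text{ at }s}P_eu\qquad\text{and}\qquad \mathsf Du(s)=\min_{e\text{ at }s}P_eu .$$
We call $u$ *excessive* if $\mathsf Au\le u$. The *loss* of a finite excessive $u$ is the reward function $d_u(s,a)=u(s)-P_{(s,a)}u$.

Both operators have least fixed point $0$; we will need their other fixed points. By finite branching, both commute with pointwise limits. The numbers $\mathsf A^nu(s)$ and $\mathsf D^nu(s)$ are the maximum and minimum of $\mathbb E^\sigma_s\,u(X_n)$ over all schedulers. For excessive $u$, the sequence $\mathsf D^nu$ decreases to the greatest fixed point of $\mathsf D$ below $u$, which we denote by $\mathsf D^\infty u$.

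Every $V_r$ is excessive. So is $\rho_t$, where $\rho_t(s)$ is the supremum over all schedulers of the probability to reach $t$ from $s$. Indeed, $\rho_t(t)=1$ and $\rho_t(s)=\mathsf A\rho_t(s)$ for $s\ne t$.

**Lemma 1 (Excessive Functions).**

1. *If $u$ is excessive, then $u(s)\ge\rho_t(s)\,u(t)$ for all $s,t$. In particular, $u$ is finite if $u(s_0)<\infty$, and $u=0$ if $u(s_0)=0$.*
2. *If $u$ is finite and excessive, then $V_{d_u}=u-\mathsf D^\infty u$.*
3. *If $r$ is integrable, then $\mathsf D^\infty V_r=0$.*

*Proof.* For item 1, induction on $n$ proves the inequality with the maximal probability of reaching $t$ within $n$ steps in place of $\rho_t$. Let $n\to\infty$, and note that $\rho_t(s_0)>0$ for all $t$.

For item 2, telescoping gives
$$\mathbb E_s^\sigma\sum_{k<n}d_u(e_k)=u(s)-\mathbb E^\sigma_s\,u(X_n).\tag{2}$$
Take the supremum over $\sigma$ and $n$.

For item 3, let $u=V_r$. From $\Phi_r(u)=u$ we get $r\le d_u$. Hence $u\le V_{d_u}=u-\mathsf D^\infty u$. ∎

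## 4 Collapsing Components

We next merge states between which a scheduler can travel with arbitrarily small risk.

**Definition 5 (Components and Exits).** Write $s\sim t$ if $\rho_t(s)=\rho_s(t)=1$. The classes of $\sim$ are the *components* of $\mathcal M$. A choice at a state of a component $C$ is *internal* if all its successors lie in $C$. Otherwise it is an *exit* of $C$.

By Lemma 1.1, $\sim$ is an equivalence relation, excessive functions are constant on components, and $\rho_s$ is the same function $\rho_C$ for all $s\in C$. For a choice $e$ at a state of $C$, put $\delta_e=1-P_e\rho_C$.

**Lemma 2 (Exits).** *Let $C$ be a component and $e$ a choice at $s\in C$.*

1. *The choice $e$ is an exit iff $\delta_e>0$. In that case, $V_{1_e}=\rho_C/\delta_e$.*
2. *If $e$ is internal, then $V_{1_e}(s)=\infty$. Hence integrable reward functions vanish on internal choices.*
3. *If $C$ has finitely many exits and $t\in C$, then some memoryless selection of internal choices on $C\setminus\{t\}$ reaches $t$ almost surely from every state of $C$.*

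*Proof.* See Appendix A. ∎

**Definition 6 (Transience and Quotients).** An MDP is *transient* if $V_{1_e}$ is finite for every choice $e$ that is not at a sink.

Suppose that every component of $\mathcal M$ has finitely many exits. The *quotient* $\widehat{\mathcal M}$ has the components as its states, and the component of $s_0$ is initial. The choices at $C$ are the exits of $C$, with the induced distributions. A component without exits becomes a sink.

MDPs that are acyclic apart from sinks are transient. A transient MDP is its own quotient, up to duplicate choices at sinks. To see this, suppose $s\sim t$ with $s\neq t$. Then $\mathsf A\rho_t(s)=1$, so the non-sink $s$ has an internal choice by Lemma 2.1. By Lemma 2.2, this contradicts transience.

**Lemma 3 (Transfer).** *Suppose that every component has finitely many exits, and let $r$ vanish on internal choices. Regard $r$ also as a reward function of $\widehat{\mathcal M}$ that vanishes at sinks.*

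1. *The value $V_r$ of a state in $\mathcal M$ equals that of its component in $\widehat{\mathcal M}$. In particular, $\widehat{\mathcal M}$ is transient.*
2. *Every memoryless scheduler of $\widehat{\mathcal M}$ lifts to a memoryless scheduler of $\mathcal M$ with the same expected reward from every state.*

*Proof.* The function $V_r$ is the least $u$ with $u(s)\ge r(e)+P_eu$ for all $s$ and all $e$ at $s$. Every such $u$ is excessive, hence constant on components. For functions that are constant on components, the inequalities for internal choices hold trivially, and the remaining ones are those of $\widehat{\mathcal M}$. Transience now follows from Lemma 2.1.

For item 2, suppose that the given scheduler picks the exit $(t,a)$ of $C$. Play $a$ at $t$ and use Lemma 2.3 on $C\setminus\{t\}$. In components without exits, play arbitrarily. The sequence of exits taken then has the same distribution in both MDPs, and only exits carry reward. ∎

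## 5 Obstructions to Optimal Schedulers

There are two ways to describe what goes wrong in the ladder. The first refers to rewards.

**Definition 7 (Combs).** A *comb* is a sequence $y_0,y_1,\dots$ of reward functions with pairwise disjoint supports such that
$$V_{y_k}(s_0)=1\ \text{ for all }k\qquad\text{and}\qquad V_{\sum_ky_k}(s_0)=1 .$$

For all non-negative reals $c_k$, monotonicity and homogeneity then give
$$V_{\sum_kc_ky_k}(s_0)=\sup_kc_k .$$
Thus the $y_k$ combine exactly as the prizes of the ladder do.

**Lemma 4 (Combs Prevent Attainment).** *If $\mathcal M$ has a comb, then some integrable reward function has no optimal scheduler.*

*Proof.* The reward function $r=\sum_k(1-2^{-k})\,y_k$ has value $1$ at $s_0$. For any scheduler $\sigma$, the numbers $m_k=\mathrm{ER}_\sigma(y_k,s_0)$ sum to at most $1$. Hence $\mathrm{ER}_\sigma(r,s_0)=\sum_k(1-2^{-k})\,m_k<1$. ∎

The second description involves no rewards.

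**Definition 8 (Lures).** A *lure* of a transient MDP is a finite function $h\ne0$ with
$$\mathsf Ah=h\qquad\text{and}\qquad\mathsf D^\infty h=0 .$$

Intuitively, a lure is a stake that can be preserved forever in expectation, but can also be spent entirely. Lures vanish at sinks. Having no lure means that every non-zero finite fixed point of $\mathsf A$ dominates a non-zero fixed point of $\mathsf D$.

*Example 2 (The Ladder, Continued).* The indicators of the choices $(s_k,R)$ form a comb. The indicator of $\{s_0,s_1,\dots\}$ is a lure. ◁

*Example 3 (Two Rails).* From a state $(i,j)\in\mathbb N\times\{0,1\}$, let the scheduler move to either $(i+1,0)$ or $(i+1,1)$, starting in $(0,0)$. Every fixed point of $\mathsf A$ is constant, so there is no lure. If we delete the moves from rail $1$ to rail $0$, the indicator of rail $0$ becomes a lure. By Theorem 1 below, deleting actions can therefore destroy tameness. ◁

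The next lemma says that a lure can be spent while avoiding any finite set of opportunities to spend it.

**Lemma 5 (Deferring Losses).** *Let $h$ be a lure of a transient MDP, and let $x=d_h$. Then $V_{x|_{F^c}}=h$ for every finite set $F$ of choices.*

*Proof.* Lemma 1.2 gives $V_x=h$. Put $W=V_{x|_{F^c}}$ and $f=h-W$, so that $0\le f\le h$. Let $T$ be the finite set of states that have a choice $e\in F$ with $x(e)>0$. We may assume $T\ne\emptyset$. No sink belongs to $T$.

Let $e$ be a choice at $s$. Then $h(s)=x(e)+P_eh$. If $s\notin T$ or $x(e)=0$, then also $W(s)\ge x(e)+P_eW$. Therefore
$$f(s)\le P_ef\qquad\text{whenever } s\notin T\text{ or }x(e)=0.\tag{3}$$

Let $U$ be the value of the reward function that pays $1$ for every choice at a state of $T$. It is excessive, and it is finite by transience. Moreover, $U(t)\ge1+P_eU$ for all choices $e$ at $t\in T$. Define
$$c=\max_{t\in T}\frac{f(t)}{U(t)}\qquad\text{and}\qquad w=\max(f-cU,\,0).$$
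On $T$ we have $w=0$. For $s\notin T$ and every $e$ at $s$, (3) gives $(f-cU)(s)\le P_e(f-cU)\le P_ew$. Hence $w\le\mathsf Dw$ everywhere, and so $w\le\mathsf D^nw\le\mathsf D^nh\to0$. This proves $f\le cU$.

Finally, let $t\in T$ attain the maximum defining $c$. Since $\mathsf Ah=h$, some choice $e$ at $t$ has $x(e)=0$. By (3),
$$c\,U(t)=f(t)\le P_ef\le c\,P_eU\le c\,(U(t)-1).$$
Thus $c=0$, and so $f=0$. ∎

**Lemma 6 (Constructing Combs).** *Suppose that some component of $\mathcal M$ has infinitely many exits, or that none does and $\widehat{\mathcal M}$ has a lure. Then $\mathcal M$ has a comb.*

*Proof.* We first find a reward function $x$ with
$$0<V_x(s_0)=V_{x|_{F^c}}(s_0)<\infty\qquad\text{for all finite }F.\tag{4}$$

Suppose that $C$ has infinitely many exits. Let $x(e)=\delta_e$ on these exits and $x=0$ elsewhere. Then $x\le d_{\rho_C}$, so $V_x\le\rho_C$ by Lemma 1.2. By Lemma 2.1, the restriction of $x$ to any single exit already has value $\rho_C$. This gives (4).

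If instead $h$ is a lure of $\widehat{\mathcal M}$, take $x=d_h$, extended by zero to internal choices. Then (4) follows from Lemmas 5, 3.1, and 1.1.

Rescale so that $V_x(s_0)=1$. By (4) and (1), we can successively pick disjoint finite sets $G_n$ with $V_{x|_{G_n}}(s_0)\ge1-2^{-n}$. Partition $\mathbb N$ into infinitely many infinite sets $N_k$, and let $y_k$ be the restriction of $x$ to $\bigcup_{n\in N_k}G_n$. Every $y_k$ has value $1$ at $s_0$, and $\sum_ky_k\le x$. ∎

## 6 Existence of Optimal Schedulers

We now show that there are no further obstructions, first for finite and then for infinite values.

### 6.1 Finite Values

A scheduler is *greedy* for $r$ if it only takes choices that attain the maximum in $\Phi_r(V_r)$. Memoryless greedy schedulers always exist.

**Lemma 7 (Uniform Tails).** *Let $\mathcal M$ be transient and have no lure, and let $r$ be integrable.*

1. *$\mathsf A^nV_r\to0$ pointwise.*
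2. *Every greedy scheduler for $r$ is optimal at all states.*
3. *For each $s$, the expected reward $\mathbb E_s^\sigma\sum_{k<n}r'(e_k)$ converges to $\mathrm{ER}_\sigma(r',s)$ uniformly over all schedulers $\sigma$ and all reward functions $r'\le r$.*

*Proof.* The sequence $\mathsf A^nV_r$ decreases to a finite fixed point $h\le V_r$ of $\mathsf A$. By Lemma 1.3, $\mathsf D^\infty h=0$. Since $h$ is not a lure, $h=0$.

The other items follow by the classical argument. A greedy scheduler only takes choices with $r(e)=d_{V_r}(e)$. By (2), its first $n$ choices earn at least $V_r(s)-\mathsf A^nV_r(s)$, which proves item 2. The error in item 3 is at most $\mathbb E_s^\sigma\,V_r(X_n)\le\mathsf A^nV_r(s)$. ∎

### 6.2 Infinite Values

Greediness gives no guarantee where the value is infinite. We will instead cut a reward function into infinitely many pieces of value one. The following lemma lets one memoryless scheduler collect a fixed share of infinitely many pieces.

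**Lemma 8 (Collecting Infinitely Many Pieces).** *Let $\mathcal M$ be transient and have no lure. Let $y_0,y_1,\dots$ be reward functions with pairwise disjoint supports and $V_{y_k}(s_0)=1$. Then some memoryless scheduler $\sigma$ satisfies*
$$\limsup_{k\to\infty}\ \mathrm{ER}_\sigma(y_k,s_0)>0 .$$

*Proof. Step 1: A fixed point.* By Lemma 1.1, $V_{y_k}(t)\le1/\rho_t(s_0)$ for all $k$ and $t$. After passing to a subsequence, $V_{y_k}$ converges pointwise to a finite function $h$ with $h(s_0)=1$. Each choice lies in the support of at most one $y_k$. Taking limits in $V_{y_k}=\Phi_{y_k}(V_{y_k})$ therefore gives $h=\mathsf Ah$. Since there is no lure, $g=\mathsf D^\infty h$ is non-zero.

*Step 2: A history-dependent scheduler.* We build a scheduler $\tau$ in stages, starting from $s_0$. It first follows a path, of length $n_0$ say, to a state where $g$ is positive. Fix $c$ with $0<c<\mathbb E\,g(X_{n_0})$. Since $g=\mathsf Dg$, no choice decreases the expectation of $g$. However we continue, we thus have
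$$\mathbb E\,h(X_n)\ge\mathbb E\,g(X_n)>c\qquad\text{for all }n\ge n_0 .$$

Suppose that the first $n_j$ steps of $\tau$ are fixed. The distribution of $X_{n_j}$ has finite support, so $\mathbb E\,V_{y_k}(X_{n_j})>c$ for all large $k$. Pick such an index $k_j$, larger than all indices used before. Pick $m\geq 1$ with $\mathbb E\,\Phi^m_{y_{k_j}}(0)(X_{n_j})>c$. For the next $m$ steps, let $\tau$ maximize the $m$-step expected reward for $y_{k_j}$, and set $n_{j+1}=n_j+m$. The resulting scheduler satisfies
$$\mathrm{ER}_\tau(y_{k_j},s_0)>c\qquad\text{for all }j.\tag{5}$$

*Step 3: Removing memory.* The set $K$ of memoryless schedulers is a countable product of finite sets, hence a compact metrizable space. Define $f_j\colon K\to[0,1]$ by $f_j(\sigma)=\mathrm{ER}_\sigma(y_{k_j},s_0)$. The expected reward of the first $n$ steps depends on finitely many coordinates of $\sigma$. By Lemma 7.3, each $f_j$ is therefore continuous.

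Every finite convex combination of the $y_{k_j}$ is integrable and, by (5), has value at least $c$ at $s_0$. By Lemma 7.2, a memoryless scheduler attains that value. Hence every convex combination of the $f_j$ has supremum norm at least $c$.

Suppose that $f_j\to0$ pointwise on $K$. By the Riesz representation theorem and bounded convergence, $f_j\to0$ weakly in $C(K)$. Mazur's lemma then yields convex combinations of the $f_j$ that tend to $0$ in norm, a contradiction. ∎

### 6.3 The Characterization

**Theorem 1 (Tameness via Fixed Points).** *For a countable, finitely branching MDP $\mathcal M$ with all states reachable from $s_0$, and rewards in $[0,\infty]$ on choices, the following are equivalent.*

1. *$\mathcal M$ is tame.*
2. *Every reward function has a memoryless scheduler that is optimal at $s_0$.*
3. *Every integrable reward function has a scheduler that is optimal at $s_0$.*
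4. *If $r_k\to r$ pointwise and all $r_k$ lie below one integrable reward function, then $V_{r_k}(s_0)\to V_r(s_0)$.*
5. *$\mathcal M$ has no comb.*
6. *Every component has finitely many exits, and in $\widehat{\mathcal M}$ every non-zero finite fixed point of $\mathsf A$ dominates a non-zero fixed point of $\mathsf D$.*

*If these conditions hold, then every integrable reward function has a memoryless scheduler that is optimal at all states.*

*Proof.* The implications $2\Rightarrow1\Rightarrow3$ are trivial. Lemma 4 gives $3\Rightarrow5$, and Lemma 6 gives $5\Rightarrow6$. The members of a comb have value $1$, tend to zero pointwise, and lie below their integrable sum. This gives $4\Rightarrow5$.

Now assume 6. By Lemmas 2.2 and 3, integrable reward functions may be studied in $\widehat{\mathcal M}$, which is transient and has no lure. Lemma 7.2 then gives the final assertion of the theorem. For item 4, note that in $\widehat{\mathcal M}$ the $n$-step value $\Phi^n_r(0)(s_0)$ is a continuous function of finitely many entries of $r$. By Lemma 7.3, it converges to $V_r(s_0)$ uniformly over all $r$ below a fixed integrable reward function. Item 4 follows.

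It remains to prove item 2 when $V_r(s_0)=\infty$. There are three cases.

*Some choice $e$ has $r(e)=\infty$.* Follow a shortest path from $s_0$ to the state of $e$, and take $e$ there. This needs no memory and earns $\infty$.

*Some internal choice $e$ has $r(e)>0$.* Let $e$ be a choice at $t$ in the component $C$. Follow a shortest path from $s_0$ to $C$, use Lemma 2.3 on $C\setminus\{t\}$, and take $e$ at $t$. With positive probability, $e$ is taken infinitely often.

*The function $r$ is real-valued and vanishes on internal choices.* By Lemma 3, we may work in $\widehat{\mathcal M}$. For finite $F$, transience gives $V_{r|_F}(s_0)<\infty$, so subadditivity gives $V_{r|_{F^c}}(s_0)=\infty$. By (1), there are therefore disjoint finite sets $G_k$ with
$$1\le v_k:=V_{r|_{G_k}}(s_0)<\infty .$$
Apply Lemma 8 to $y_k=r|_{G_k}/v_k$. Since $\sum_ky_k\le r$, the resulting memoryless scheduler earns at least $\sum_k\mathrm{ER}_\sigma(y_k,s_0)=\infty$. ∎

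Allowing randomized schedulers does not enlarge the class of tame MDPs. They do not increase $V_r$, and the proof of Lemma 4 applies to them unchanged.

The final assertion of Theorem 1 does need integrability.

*Example 4 (No Uniformity for Infinite Values).* From $s_k$, move to $t_k$ with probability $p_k=2^{-k-2}$ and to $s_{k+1}$ otherwise. At $t_k$, the scheduler may continue to $s_{k+1}$ or quit to a sink. A fixed point of $\mathsf A$ that vanishes at the sink is constant on the other states. Since $\prod_k(1-p_k)\geq\frac12$, it is not a lure. Hence the MDP is tame.

Now pay $1/p_k$ for quitting at $t_k$. Every state except the sink has value $\infty$. A memoryless scheduler that is optimal at $s_0$ must quit at some $t_k$, and it is not optimal there. ◁

Theorem 1 also determines when two convenient proof principles are sound. The first is the greedy construction that [1] uses for minimal expected rewards. The second reverses Park induction to prove lower bounds, which is unsound without side conditions (cf. [7]).

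**Corollary 1 (Greedy Schedulers and Lower Bounds).** *For a transient MDP, each of the following is equivalent to tameness.*

1. *For every integrable $r$, every greedy scheduler is optimal.*
2. *For all reward functions $r$ and all $I\colon S\to[0,\infty]$: if $I\le\Phi_r(I)$ and $I\le V_{r'}$ for some integrable $r'$, then $I\le V_r$.*

*Proof.* For item 1, combine Theorem 1 with Lemma 7.2.

For item 2, note that $\Phi_r(V_r+w)\le V_r+\mathsf Aw$ for all $w\ge0$. Hence
$$I\le\Phi_r^n(I)\le\Phi^n_r(V_r+V_{r'})\le V_r+\mathsf A^nV_{r'} .$$
In a tame MDP, the last summand tends to zero by Lemma 7.1. Conversely, a lure $h$ refutes item 2 with $r=0$, $r'=d_h$, and $I=h$. ∎

## 7 Probabilistic Programs

Even very strong termination guarantees do not imply tameness.

*Example 5 (Gambler's Ruin with Two Coins).* Let $S=\mathbb N$, with initial state $1$ and sink $0$. At $x\ge1$, the scheduler picks $p\in\{\frac13,\frac14\}$. Then $x$ is incremented with probability $p$ and decremented otherwise. Under both coins, $2^{x/2}$ shrinks in expectation by a factor below $0.95$. So the termination time has exponential tails, uniformly over all schedulers, and the MDP is transient.

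Nevertheless, $h(x)=2^x-1$ is a lure. The first coin preserves its expectation, and the second yields $\frac78\,2^x-1\le\frac78\,h(x)$. ◁

In some cases, tameness can be read off the paths. A *decision state* is a non-sink with at least two choices.

**Lemma 9 (Paths through Decision States).** *Let $\mathcal M$ be transient.*

1. *If every infinite path visits decision states only finitely often, then $\mathcal M$ is tame.*
2. *Suppose that a path $s_0e_0s_1e_1\dots$ visits decision states infinitely often. Suppose also that $s_0$ is a successor of no choice, and that each $s_{n+1}$ is a successor of no choice except $e_n$. Then $\mathcal M$ is not tame.*

*Proof.* For item 1, suppose that $h$ is a lure, and let $h(s)>0$. Some decision state $t$ with $h(t)>0$ is reachable from $s$. Otherwise $\mathsf Dh=h$ would hold on all states reachable from $s$, giving $\mathsf D^\infty h(s)=h(s)$. Since $\mathsf Ah=h$, the state $t$ has a successor where $h$ is positive. Repeating the argument produces a path that visits decision states infinitely often.

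For item 2, the assumptions make the $s_n$ distinct. Put $h(s_n)=1/\prod_{k<n}P_{e_k}(s_{k+1})$, and $h=0$ off the path. Then $P_{e_n}h=h(s_n)$, and $P_eh=0$ for all other choices. Thus $\mathsf Ah=h$. Following the path to the next decision state and deviating there shows $\mathsf D^\infty h=0$. ∎

We now consider pGCL programs with primitive recursive expressions and guards, started with all variables zero. Such a program is *tame* if the reachable part of its operational MDP [1, Sect. 8] is tame. Our hardness proof encodes trees in programs, as does the proof in [11] that positive almost-sure termination is $\Pi^1_1$-complete.

**Theorem 2 (Complexity of Tameness).** *The set of tame programs of this form is $\Pi^1_1$-complete.*

*Proof.* By Theorem 1, a program fails to be tame iff it has a comb. A comb is a countable array of reals. The conditions in Definition 7 are arithmetical in that array, because $V_y=\sup_n\Phi_y^n(0)$ and the finitely many transitions of each configuration are computable. So tameness is in $\Pi^1_1$.

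For hardness, we reduce from well-foundedness of primitive recursive trees $T\subseteq\mathbb N^*$, which is $\Pi^1_1$-complete [16]. Encode finite sequences injectively as numbers, with $0$ encoding the empty sequence. Let $\dagger$ be a number that encodes no sequence, and write $u\cdot n$ for appending $n$ to $u$. Consider the program

```
while (u ∈ T) {
    n := 0;  c := 1;
    while (c = 1) { { n := n+1 } [1/2] { c := 0 } };
    { u := u·n } □ { u := † }
}
```

Its MDP is acyclic apart from the final sink. If $T$ is well-founded, every path executes the nondeterministic choice finitely often. The program is then tame by Lemma 9.1.

If $T$ has an infinite branch, consider the path that generates this branch in $u$. Each configuration on it can be reached in only one way, because $u$ records all earlier rounds. By Lemma 9.2, the program is not tame. ∎

## 8 Controlled Random Walks

For translation-invariant MDPs, we can evaluate the fixed point criterion explicitly.

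**Definition 9 (Controlled Walks).** A *controlled walk* is given by a finite non-empty family of finitely supported probability distributions $\mu_a$ on $\mathbb Z^d$, $d\geq1$. Each must give positive mass to all unit vectors $\pm b_1,\dots,\pm b_d$. The states are the points of $\mathbb Z^d$, the initial state is $0$, and action $a$ moves from $x$ to $x+z$ with probability $\mu_a(z)$. We put
$$m_a=\sum_z\mu_a(z)\,z,\qquad\varphi_a(\theta)=\sum_z\mu_a(z)\exp(\theta\cdot z),\qquad K_a=\{\theta\in\mathbb R^d:\varphi_a(\theta)\le1\},$$
and call $m_a$ the *drift* of $a$.

The operators $\mathsf A$ and $\mathsf D$ multiply the exponential $x\mapsto\exp(\theta\cdot x)$ by $\max_a\varphi_a(\theta)$ and $\min_a\varphi_a(\theta)$, respectively. Restricted to exponentials, our criterion therefore reads:
$$\text{for all }\theta\in\mathbb R^d:\qquad\max_a\varphi_a(\theta)=1\quad\text{implies}\quad\min_a\varphi_a(\theta)=1.\tag{E}$$
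No other functions need to be tested.

**Lemma 10 (Exponentials Suffice).** *If a controlled walk satisfies* (E), *then every finite fixed point of $\mathsf A$ is a fixed point of $\mathsf D$.*

*Proof.* By Lemma 1.1, it suffices to consider
$$H=\{h\ge0:\ \mathsf Ah=h,\ h(0)=1\}.$$
Let $p>0$ be the least of the numbers $\mu_a(\pm b_i)$. Every $h\in H$ satisfies $h(x)\ge p\,h(x\pm b_i)$, so $p^{\|x\|_1}\le h(x)\le p^{-\|x\|_1}$. Hence $H$ is compact under pointwise convergence. It contains the constant $1$, and it is *invariant*, meaning closed under the normalized shifts $h\mapsto h(\cdot+x)/h(x)$.

For a finitely supported distribution $\nu$, write $\nu h(x)=\sum_z\nu(z)\,h(x+z)$.

*Claim.* Let $H'\subseteq H$ be non-empty, closed, and invariant, and let $\lambda=\min_{h\in H'}\nu h(0)$. Then $\{h\in H':\nu h=\lambda h\}$ is again non-empty, closed, and invariant.

Only non-emptiness needs proof. Let $h$ attain the minimum, and put $w=\nu h-\lambda h$. Then $w(0)=0$, and $w\ge0$ by invariance. Suppose that $w(x)=0$, and pick $a$ with $\mu_ah(x)=h(x)$. Convolutions commute and $\mu_ah\le h$, so
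$$\mu_aw(x)=\nu(\mu_ah)(x)-\lambda h(x)\le w(x)=0 .$$
Hence $w$ vanishes at all neighbours of $x$. It follows that $w=0$, which proves the claim.

Now fix an action $a$, and let $\lambda_a=\min_{h\in H}\mu_ah(0)$. Apply the claim to $H$ with $\nu=\mu_a$, and then successively with the point masses at $b_1,\dots,b_d$. We obtain $h\in H$ with $\mu_ah=\lambda_ah$ such that each ratio $h(x+b_i)/h(x)$ is independent of $x$.

So $h(x)=\exp(\theta\cdot x)$ for some $\theta$ with $\max_{a'}\varphi_{a'}(\theta)=1$ and $\varphi_a(\theta)=\lambda_a$. By (E), $\lambda_a=1$. Invariance now gives $\mu_ah\ge h$ for *all* $h\in H$. Since $a$ was arbitrary, $\mathsf Dh=h$ for all $h\in H$. ∎

**Lemma 11 (Geometry of (E)).** *Condition* (E) *holds iff $0$ lies in the convex hull of the drifts or all sets $K_a$ coincide. If all $\mu_a$ are supported on the unit vectors, have non-zero drift, and have the same set $K_a$, then they are all equal.*

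*Proof.* See Appendix B. ∎

**Theorem 3 (Tame Controlled Walks).** *A controlled walk as in Definition 9 is tame iff $0$ lies in the convex hull of its drifts or all sets $K_a$ coincide. If its step laws are supported on the unit vectors and are not all equal, then it is tame iff $0$ lies in the convex hull of its drifts.*

*Proof.* By Lemma 11, it suffices to show that tameness is equivalent to (E).

Suppose first that some choice is internal. By translation invariance, $x\sim x\pm b_i$ for all $x$ and $i$. So $\mathbb Z^d$ is one component without exits. The quotient is a single sink, and the walk is tame by Theorem 1. Moreover, all excessive functions are constant. Hence $\max_a\varphi_a(\theta)=1$ forces $\theta=0$, and (E) holds.

Otherwise, the walk is transient by Lemma 2.1. If (E) fails at $\theta$, then $\exp(\theta\cdot x)$ is a lure. If (E) holds, there is no lure by Lemma 10. Theorem 1 completes the proof. ∎

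*Example 6 (Two Drifts).* On $\mathbb Z^4$, give each of $\pm b_2,\pm b_3,\pm b_4$ probability $\frac18$, and give $\pm b_1$ probability $\frac18\pm\gamma$. At every step, the scheduler picks $\gamma\in\{\alpha,\beta\}$, where $-\frac18<\alpha<\beta<\frac18$. The last three coordinates perform a lazy simple random walk, so the MDP is transient for all parameters. It is tame iff $\alpha\le0\le\beta$. ◁

## 9 Conclusion

The least fixed points of the Bellman operators give the minimal and maximal expected rewards of an MDP. We have shown that, once components are collapsed, the other fixed points of the reward-free operators determine whether the maximum is attained for all action rewards. Either some family of rewards behaves exactly like the prizes of the ladder, or every maximal expected reward, finite or infinite, is attained at the initial state by a memoryless deterministic scheduler. For state rewards, this is a characterization in marked MDPs and a sufficient condition in general. We leave a characterization for state rewards in unmarked MDPs open.

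## A Proof of Lemma 2

We use the following result of Ornstein [13]. *In a countable MDP, for every target set and every $\varepsilon>0$, there is a memoryless deterministic scheduler whose probability of reaching the target is within $\varepsilon$ of the supremum from every state.*

*Item 1.* If $e$ is internal, then $P_e\rho_C=1$. Conversely, suppose $P_e\rho_C=1$. Then $\rho_s(t')=1$ for every successor $t'$ of $e$. Fix a successor $t$, and let $p=P_e(t)>0$. By Lemma 1.1, $\rho_t(t')\ge\rho_t(s)$ for every successor $t'$. Hence
$$\rho_t(s)\ge P_e\rho_t\ge p+(1-p)\,\rho_t(s),$$
which forces $\rho_t(s)=1$. So $t\in C$, and $e$ is internal.

Now let $e$ be an exit, and put $V=V_{1_e}$. The function $u=\rho_C/\delta_e$ is excessive and satisfies $1+P_eu=u(s)$. Park induction gives $V\le u$. Conversely, $V\ge V(s)\,\rho_C$ by Lemma 1.1. Therefore
$$V(s)\ge1+P_eV\ge1+(1-\delta_e)\,V(s).$$
Thus $V(s)\ge1/\delta_e$, and $V\ge u$.

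*Item 2.* The function $V=V_{1_e}$ is constant on $C$, so $V(s)\ge1+P_eV=1+V(s)$. Hence $V(s)=\infty$. The second assertion follows from Lemma 1.1.

*Item 3.* Let $\delta>0$ be the least $\delta_e$ over the exits of $C$, or $\delta=1$ if there are none. Start in any state of $C$, with a scheduler that misses $t$ with probability at most $\varepsilon$. Let $q$ be the probability that it takes an exit of $C$ before reaching $t$. After the first such exit, it misses $t$ with conditional probability at least $\delta$. Hence $q\le\varepsilon/\delta$. The scheduler thus reaches $t$ by internal choices alone with probability at least $1-\varepsilon-\varepsilon/\delta$.

Consequently, every state of $C\setminus\{t\}$ has an internal choice. Restrict the MDP to $C$ and its internal choices, and make $t$ a sink. From every state, the supremum of the probabilities to reach $t$ is then $1$. By Ornstein's theorem, some memoryless scheduler misses $t$ with probability at most $\frac12$ from every state.

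Under this scheduler, the conditional probability of missing $t$ given the first $n$ steps is always at most $\frac12$. By Lévy's zero-one law, it converges almost surely to the indicator of missing $t$. Hence $t$ is reached almost surely. ∎

## B Proof of Lemma 11

Each $\varphi_a$ is strictly convex and tends to $\infty$ as $\|\theta\|\to\infty$. Moreover, $\varphi_a(0)=1$ and $\nabla\varphi_a(0)=m_a$.

Suppose that a convex combination $\sum_a\lambda_am_a$ is $0$. Then $\sum_a\lambda_a\varphi_a$ has its unique minimum, of value $1$, at $0$. So $\max_a\varphi_a(\theta)=1$ only for $\theta=0$, and (E) holds.

Suppose instead that $0$ is not in the convex hull of the drifts. By separation, some direction has negative inner product with every drift. A small step in that direction gives a point $\theta_0$ with $\varphi_a(\theta_0)<1$ for all $a$. On every ray from $\theta_0$, each $\varphi_a$ takes the value $1$ exactly once, at the point where the ray leaves $K_a$. The first of these points is the only point of the ray with $\max_a\varphi_a=1$. Hence (E) holds iff these points coincide on every ray, that is, iff all $K_a$ coincide.

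For the last assertion, write $p_i^a=\mu_a(b_i)$ and $\gamma_i^a=\mu_a(-b_i)/\mu_a(b_i)$. Since $m_a\ne0$, the function $\varphi_a$ takes values below $1$, so $\{\varphi_a=1\}$ is the boundary of $K_a$. This level set is therefore independent of $a$. It meets the $i$-th axis exactly at $0$ and $\log\gamma^a_i$. Thus $\gamma_i^a=\gamma_i$ is independent of $a$, and
$$\varphi_a(\theta)-1=\sum_ip_i^a\,f_i(\theta_i),\qquad\text{where } f_i(t)=\exp(t)-1+\gamma_i\,(\exp(-t)-1).$$

Since the drifts are non-zero, $\gamma_i\ne1$ for some $i$, and this $f_i$ takes a negative value. Every $f_j$ takes all positive values. For $j\ne i$, we can therefore find a point $\theta$ of the common level set that is supported on the coordinates $i$ and $j$ and has $f_i(\theta_i)<0<f_j(\theta_j)$. Then
$$p_j^a/p_i^a=-f_i(\theta_i)/f_j(\theta_j)\qquad\text{for all }a .$$
Hence the distributions $\mu_a$ are proportional to one another, and so they are equal. ∎
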